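\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Exp}{\mathrm{Exp}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bf Beginnings of Services in a Single Server Queue and Records}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Draief and Mairesse observed that the instants at which services begin in an
M/M/1 queue do not form a Poisson process. We ask for which queues they do.
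We consider a FIFO single server in equilibrium, with i.i.d.\ services that
are not identically zero, fed by an independent stationary input in which
batches are allowed. The beginnings of services are Poisson if and only if
the services are exponential and the input is an explicit stream of batches
built from records. We then find all the pairs (service law, gap law) for
which the beginnings can form a renewal process. Unless every service is at
most as long as every gap, the gap law is an exponential tilt of the service
law. The latter is then, up to an affine change, a power of the exponential
distribution function or a lattice $q$-analogue of such a power.
\end{abstract}

\renewcommand\abstractname{R\'esum\'e}
\begin{abstract}
Quand les d\'ebuts de service forment-ils un processus de Poisson\,? Pour un
serveur FIFO en \'equilibre, \`a services i.i.d.\ non identiquement nuls et
\`a entr\'ee stationnaire ind\'ependante, il faut et il suffit que les
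services soient exponentiels et que l'entr\'ee soit un flot explicite
d'arriv\'ees group\'ees, construit \`a partir de records. Nous d\'eterminons
aussi tous les couples (loi des services, loi des \'ecarts) pour lesquels
les d\'ebuts de service peuvent former un processus de renouvellement.
\end{abstract}

\smallskip

{\noindent\bf AMS classification (2020):} 60K25, 60G55, 60G70, 62E10.

\section{Introduction}

Three instants are attached to a customer of a queue: its arrival, the
beginning of its service, and its departure. In the stable M/M/1 queue in
equilibrium, the arrivals are Poisson by assumption and the departures are
Poisson by Burke's Theorem \cite{burke}. Draief and Mairesse \cite{DM}
noticed, while studying the services in a busy period, that the beginnings of
services are not Poisson. Can this be repaired by changing the input or the
services?

We answer the question for the First-In-First-Out single server queue in
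equilibrium with i.i.d.\ services. The inter-arrival times form an arbitrary
stationary sequence, independent of the services, and they are allowed to
vanish. We assume neither ergodicity, nor moments, nor densities.

First, the repair is possible. Let $\lambda<\mu$, let $(T_k)_{k\in\Z}$ have
i.i.d.\ exponential increments of parameter $\lambda$, and let $(E_k)$ be an
independent i.i.d.\ sequence of exponentials of parameter $1$. Let customer
$n$ arrive at time
\begin{equation}\label{eq-intro}
A_n=\max_{k\le n}\ \frac1\mu\log\frac{e^{\mu T_k}-e^{\mu T_{k-1}}}{E_k}\:.
\end{equation}
Each new record of the sequence under the maximum opens a batch of customers.
If the services are exponential of parameter $\mu$, they begin according to a
Poisson process of intensity $\lambda$ (Section \ref{se-record}).

Second, apart from services which are identically zero, there is no other
solution. Poisson beginnings force both the exponential services and the
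input (\ref{eq-intro}) (Theorem \ref{th-poisson}). So the observation of
\cite{DM} extends to every renewal input and to every input without batches,
whatever the non-zero service law.

Third, we find all the pairs $(G,F)$ such that, for some input, services of
law $G$ begin according to a renewal process with gaps of law $F$ (Theorem
\ref{th-main}). There are trivial pairs, with $\sup\supp G\le\inf\supp F$.
For the other ones, $F(dt)$ is proportional to $e^{\kappa t}G(dt)$ for some
$\kappa>0$. Moreover, up to an affine change, either
\[
G(t)=(1-e^{-\mu t})^\alpha\ \text{ on }\R_+,\qquad\text{or}\qquad
\frac{G(d)}{G(d-1)}=1+\frac{\alpha q^{d-1}}{1+q+\dots+q^{d-1}}\
\text{ on }\N,
\]
with $\alpha,\mu>0$ and $0\le q<1$. All these pairs occur. The input is
unique in law as soon as services can be arbitrarily short.

The corresponding questions for departures are classical, see the survey
\cite{daley}. Renewal departures are characterized in \cite{DFM} for Poisson
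inputs, and in \cite{laslett} for renewal inputs and exponential services.
A joint version of Burke's Theorem is proved in \cite{DMO}. For the
beginnings of services we know of two earlier results. One is the negative
result of \cite{DM}. The other is the existence part of the case $q=0$, in
which services and inter-arrival times are Bernoulli variables. Read in terms
of waiting times, it is the discrete Burke Theorem with unused services of
K\"onig, O'Connell and Roch \cite{KOR}. Several ingredients of our
construction come from elsewhere. The process (\ref{eq-intro}) is the Gumbel
extremal process \cite{dwass} sampled at random times. The max-stability of
the Gumbel law was used by Comets to solve a different last passage model
\cite{corwinG}. The laws $(1-e^{-\mu t})^\alpha$ are the generalized
exponential laws of \cite{GK}. The truncations of the lattice laws are
$q$-Hahn weights \cite{povo}, and the lattice case of Lemma \ref{le-key} is
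akin to the symmetry of these weights proved in \cite{corwinH}.

\section{The Beginnings of Services}\label{se-model}

We identify a law $G$ on $\R_+$ with its distribution function
$G(t)=G([0,t])$, and we write $G(t-)=G([0,t))$. The exponential law of
parameter $\mu$ is $\Exp(\mu)$, and $\N=\{0,1,\dots\}$. We write $\E[Z;\,C]$
for $\E[Z\1_C]$.

An {\em input} is a stationary sequence $(\tau_n)_{n\in\Z}$ of non-negative
random variables. The arrival times satisfy $A_{n+1}=A_n+\tau_n$, and the
value of $A_0$ plays no role. The services $(\sigma_n)_{n\in\Z}$ are i.i.d.\
of law $G$ and independent of the input. Following Loynes \cite{loynes}, the
service of customer $n$ begins at time
\begin{equation}\label{eq-B}
B_n=\sup_{k\le n}\,(A_k+\sigma_k+\dots+\sigma_{n-1}),\qquad\text{so that}\quad
B_{n+1}=\max(A_{n+1},B_n+\sigma_n)\:.
\end{equation}
The queue is {\em in equilibrium} if the $B_n$ are a.s.\ finite. The
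{\em gaps} $\xi_n=B_{n+1}-B_n$ then form a stationary sequence. The
beginnings form a {\em renewal process} if the gaps are i.i.d. They form a
{\em Poisson process} (seen from one of its points) if the gaps are i.i.d.\
and exponential. The pair $(G,F)$ is {\em admissible} if, for some input, the
queue is in equilibrium and the gaps are i.i.d.\ of law $F$.

\begin{lem}\label{le-easy}
A pair with $\sup\supp G\le\inf\supp F$ is admissible. If $(G,F)$ is
admissible, then so is its image by $t\mapsto\delta t$ for $\delta>0$, by
$t\mapsto t+a$ for $a\ge0$, and by $t\mapsto t-\inf\supp G$.
\end{lem}

\begin{proof}
For the first point, take the $\tau_n$ i.i.d.\ of law $F$, so that $B_n=A_n$.
For the first two maps, apply them to all the $\tau_n$ and $\sigma_n$. For the
last one, set $a=\inf\supp G$ and $A'_n=\sup_{k\le n}(A_k-ka)\le B_n-na$. The
increments of $(A'_n)$ form an input independent of the services. With the
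services $\sigma_n-a$, formula (\ref{eq-B}) gives the beginnings $B_n-na$.
\end{proof}

For $\alpha,\mu>0$, let $G_{\alpha,\mu}(t)=(1-e^{-\mu t})^\alpha$, $t\ge0$.
For $\alpha>0$ and $q\in[0,1)$, let $H_{\alpha,q}$ be the law on $\N$ defined
by
\begin{equation}\label{eq-H}
\frac{H_{\alpha,q}(d)}{H_{\alpha,q}(d-1)}
=1+\frac{\alpha q^{d-1}}{1+q+\dots+q^{d-1}},\qquad d\ge1\:,
\end{equation}
with $0^0=1$. Thus $G_{1,\mu}$ is exponential, $H_{q,q}$ is geometric, and
$H_{\alpha,0}$ is a Bernoulli law. A law $F$ is a {\em tilt} of $G$ if
\begin{equation}\label{eq-tilt}
F(dt)=r\,e^{\kappa t}\,G(dt)\qquad\text{for some }\kappa>0,\ r>0\:.
\end{equation}
The tilts of $G_{\alpha,\mu}$ correspond to $\kappa<\mu$, and those of
$H_{\alpha,q}$ to $qe^\kappa<1$. They all have a finite mean.

\section{Record Streams}\label{se-record}

In this section, $G$ is $G_{\alpha,\mu}$ or $H_{\alpha,q}$, and $F$ is the
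tilt (\ref{eq-tilt}). Write $(y;q)_d=\prod_{i=0}^{d-1}(1-yq^i)$. According to
the case, set
\[
\T=\R,\quad\Lambda(x)=\exp(-e^{-\mu x}),\qquad\text{or}\qquad
\T=\Z,\quad\Lambda(x)=\begin{cases}(q^{x+1};q)_\infty&\text{if }x\ge0,\\
0&\text{if }x<0.\end{cases}
\]
Let $\T_+=\T\cap\R_+$, and let $dx$ be the Lebesgue or the counting measure on
$\T$. A ratio $\Lambda(x)/\Lambda(x+s)$ is understood to be $0$ when
$\Lambda(x)=0$. For $F$-almost every $s$, this ratio is a distribution
function in $x\in\T$.

Let $(S_n,Y_n)_{n\in\Z}$ be i.i.d.\ pairs, independent of the services, with
\[
S_n\sim F,\qquad\p\{Y_n\le x\mid S_n=s\}=\Lambda(x)/\Lambda(x+s)\:.
\]
Set $T_0=0$ and $T_n-T_{n-1}=S_n$. The {\em record stream} associated with
$(G,F)$ is
\begin{equation}\label{eq-record}
A_n=\sup_{k\le n}\,(T_k+Y_k)\:.
\end{equation}
Given $(T_k)$, the probability that $A_n\le T_n+x$ is a telescopic product,
equal to $\Lambda(x)$. So $A_n$ is finite, and its increments form an input.
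When $\T=\R$ we may take $Y_k=\mu^{-1}\log((1-e^{-\mu S_k})/E_k)$, and
(\ref{eq-record}) becomes (\ref{eq-intro}).

The construction rests on the following identity.

\begin{lem}\label{le-key}
Let $\sigma\sim G$. For $x\in\T$ and $t\in\T_+$, we have
\begin{equation}\label{eq-key}
\E[\Lambda(x+\sigma);\,\sigma\le t]
=G(t)\,\E\Big[\Lambda(x+\sigma)\,\frac{\Lambda(x+t)}{\Lambda(x+t+\sigma)}\Big]\:.
\end{equation}
\end{lem}

\begin{proof}
Let $G=G_{\alpha,\mu}$ and $t>0$. Set $U=e^{-\mu\sigma}$, $u=e^{-\mu t}$ and
$z=e^{-\mu x}$. We have $\p\{1-U\le v\}=v^\alpha$ on $[0,1]$. Hence the law of
$1-U$ given $\{\sigma\le t\}$ is the unconditional law of $(1-u)(1-U)$. So
$\E[e^{-zU}\mid\sigma\le t]=\E[e^{-z(U+u-uU)}]$, which is (\ref{eq-key}).

Let $G=H_{\alpha,0}$. Both sides are equal to $G(t)$ if $x\ge0$, to
$G(\{1\})$ if $x=-1$ and $t\ge1$, and to $0$ otherwise.

Let $G=H_{\alpha,q}$ with $q>0$. We use the $q$-binomial theorem
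\cite[\S1.3]{GR}:
\begin{equation}\label{eq-qbin}
\sum_{j\ge0}\frac{(y;q)_j}{(q;q)_j}\,w^j=\frac{(yw;q)_\infty}{(w;q)_\infty},
\qquad|w|<1\:.
\end{equation}
With $\nu=q-\alpha(1-q)$, definition (\ref{eq-H}) reads
$G(k+j)=G(k)\,(\nu q^k;q)_j/(q^{k+1};q)_j$. Set $e_k(d)=(q^{-d};q)_k$. Then
$e_k(d)=0$ for $0\le d<k$, and
$e_k(k+j)=e_k(k)\,q^{-jk}(q^{k+1};q)_j/(q;q)_j$. By (\ref{eq-qbin}),
\[
\E[w^\sigma]=(1-w)\sum_{d\ge0}G(d)w^d
=G(0)\,\frac{(\nu w;q)_\infty}{(qw;q)_\infty}\:,
\]
and in particular $\E[q^{k\sigma}]=G(0)/G(k)$. In the same way, for small $w$,
\[
\sum_{d\ge0}e_k(d)w^d=e_k(k)w^k\frac{(qw;q)_\infty}{(q^{-k}w;q)_\infty},\qquad
\sum_{d\ge0}G(d)e_k(d)w^d
=G(k)e_k(k)w^k\frac{(\nu w;q)_\infty}{(q^{-k}w;q)_\infty}\:.
\]
Multiply the first series by $\E[w^\sigma]$ and compare with the second. We
get
\begin{equation}\label{eq-eigen}
\E[e_k(t-\sigma);\,\sigma\le t]=G(t)\,e_k(t)\,\E[q^{k\sigma}]\:.
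\end{equation}
By (\ref{eq-qbin}) again, $\sum_ke_k(d)y^k/(q;q)_k=(yq^{-d};q)_d$ as
polynomials in $y$. Summing (\ref{eq-eigen}) against $y^k/(q;q)_k$ gives
\[
\E[(yq^{\sigma-t};q)_{t-\sigma};\,\sigma\le t]=G(t)\,\E[(yq^{\sigma-t};q)_t]\:.
\]
If $x+t\ge0$, the choice $y=q^{x+t+1}$ yields (\ref{eq-key}) divided by
$\Lambda(x+t)$. If $x+t<0$, both sides of (\ref{eq-key}) vanish.
\end{proof}

\begin{thm}\label{th-record}
Let $G$ be $G_{\alpha,\mu}$ or $H_{\alpha,q}$ and let $F$ be a tilt of $G$.
The queue fed by the associated record stream is in equilibrium, and its gaps
are i.i.d.\ of law $F$.
\end{thm}

\begin{proof}
Set $X_n=B_n-T_n$. By (\ref{eq-B}) and (\ref{eq-record}),
\begin{equation}\label{eq-X}
X_n=\sup_{k\le n}\Big(Y_k+\sum_{j=k}^{n-1}(\sigma_j-S_{j+1})\Big),\qquad
X_{n+1}=\max(Y_{n+1},X_n+\sigma_n-S_{n+1})\:.
\end{equation}
We have $\E[\sigma_0]<\E[S_0]$ since $\kappa>0$, and $\E[Y_0^+]<\infty$ since
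$\p\{Y_0>x\}\le1-\Lambda(x)$. So $X_n$ is finite by the law of large numbers.

Consider the probability density $\pi(x)=Ce^{-\kappa x}\Lambda(x)$ on $\T$.
Let $X$ have density $\pi$ and be independent of a copy $(\sigma,S,Y)$ of
$(\sigma_0,S_1,Y_1)$. Set $D=X-S$. One step of the recursion produces the gap
$\xi=\max(\sigma,Y-D)$ and the new state $D+\xi$. By Lemma \ref{le-key},
\begin{align*}
\p\{\xi\le t,\,D\in dx\}
&=G(t)\int F(ds)\,\pi(x+s)\,\frac{\Lambda(x+t)}{\Lambda(x+t+s)}\ dx\\
&=Cre^{-\kappa x}\,\E[\Lambda(x+\sigma);\,\sigma\le t]\,dx
\ =\ \int_{[0,t]}F(ds)\,\pi(x+s)\ dx\:.
\end{align*}
Hence $(\xi,D+\xi)$ has law $F\otimes\pi$.

Start the recursion at time $-m$ from an independent variable of law $\pi$.
Its value at time $0$ has law $\pi$, and converges to $X_0$ as $m\to\infty$
because the drift in (\ref{eq-X}) is negative. So $X_0\sim\pi$. By induction,
$\xi_0,\dots,\xi_{n-1},X_n$ are independent with laws $F,\dots,F,\pi$.
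\end{proof}

\begin{prop}\label{pr-batch}
Every record stream satisfies $\p\{\tau_0=0\}>0$. If $G=G_{\alpha,\mu}$, then
$\tau_0$ and $\tau_1$ are not independent.
\end{prop}

\begin{proof}
If $\T=\Z$, the event $\{S_1=0\}$ has positive probability. On this event
$Y_1=0$ and $T_1+Y_1=T_0\le A_0$, so $\tau_0=0$.

If $\T=\R$, condition on $(T_k)$ and set $Z_k=e^{\mu T_k}$ and
$U_k=e^{-\mu S_k}$. The variables $e^{-\mu A_0}$, $e^{-\mu(T_1+Y_1)}$ and
$e^{-\mu(T_2+Y_2)}$ are independent exponentials of parameters $Z_0$,
$Z_1-Z_0$ and $Z_2-Z_1$. Let $t>0$ and $v=e^{\mu t}-1$. The events
$\{\tau_1=0\}$, $\{\tau_0>t\}$ and their intersection have conditional
probabilities
\[
U_2,\qquad\frac{1-U_1}{1+vU_1},\qquad\frac{U_2(1-U_1)}{1+vU_1U_2}\:.
\]
The third is strictly larger than the product of the first two, and $U_1,U_2$
are independent. Both claims follow by taking expectations.
\end{proof}

\section{The Law of the Gaps}\label{se-gaps}

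We turn to the converse. Until Theorem \ref{th-poisson}, we assume that
\begin{equation}\label{eq-hyp}
\text{the queue is in equilibrium, the gaps are i.i.d.\ of law $F$,}\quad
0\in\supp G,\quad G\ne\delta_0\:.
\end{equation}
In particular $G(t)>0$ for all $t>0$.

The state of the queue at the $n$-th beginning is the non-decreasing sequence
$V^n=(V^n_k)_{k\ge1}$ defined by $V^n_k=(A_{n+k}-B_n)^+$. Its zeros stand for
the customers who are waiting. For a sequence $v$, set $Rv=(v_2,v_3,\dots)$
and $\theta_tv=((v_k-t)^+)_k$. Sequences are given the product topology. By
(\ref{eq-B}),
\[
\xi_n=\max(\sigma_n,V^n_1),\qquad V^{n+1}=\theta_{\xi_n}RV^n\:,
\]
and $\sigma_n$ is independent of $(V^n,(\xi_j)_{j<n})$. We write
$V,\sigma,\xi$ for $V^0,\sigma_0,\xi_0$. For $0<t_1\le\dots\le t_k$, let
$\Phi_k(t_1,\dots,t_k)=\p\{V_1\le t_1,\dots,V_k\le t_k\}$, and let $\Phi_0=1$.
These functions determine the law of $V$.

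\begin{lem}\label{le-indep}
The state $V^n$ is independent of $(\xi_j)_{j<n}$, and
\begin{equation}\label{eq-rec}
G(t_1)\,\Phi_k(t_1,\dots,t_k)
=\int_{[0,t_1]}\Phi_{k-1}(t_2-s,\dots,t_k-s)\,F(ds)\:.
\end{equation}
\end{lem}

\begin{proof}
Assume that, for all $n$, the first $k-1$ coordinates of $V^n$ are independent
of $(\xi_j)_{j<n}$. For a bounded function $Z$ of $(\xi_j)_{j<0}$, we have
\begin{align*}
G(t_1)\,\E[Z;\,V_j\le t_j,\ j\le k]
&=\E[Z;\,\xi\le t_1,\ V^1_{j-1}\le t_j-\xi,\ 2\le j\le k]\\
&=\E[Z]\int_{[0,t_1]}\Phi_{k-1}(t_2-s,\dots,t_k-s)\,F(ds)\:.
\end{align*}
Since $G(t_1)>0$, both claims follow by induction and stationarity.
\end{proof}

Iterating (\ref{eq-rec}) expresses $\Phi_k$ as an integral over the polytope
$\{s\in\R_+^k:\,s_1+\dots+s_i\le t_i,\ i\le k\}$ of \cite{SP}. Its volume is
the Dyck polynomial $P_k(t_1,t_2-t_1,\dots,t_k-t_{k-1})$ of \cite{DM}. The
recursion can be solved for any $G$ and $F$. The problem is to decide when
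the solution is a distribution function.

By Lemma \ref{le-indep}, $\theta_\xi RV$ is independent of $\xi$ and is
distributed as $V$. Hence, for $f$ bounded and measurable and $t>0$,
\begin{equation}\label{eq-f}
G(t)\,\E[f(\theta_tRV);\,V_1\le t]=\int_{[0,t]}\E[f(\theta_{t-s}V)]\,F(ds)\:.
\end{equation}
In particular $F(t)/G(t)=\p\{V_1\le t\}$. Set $r=\p\{V_1=0\}$. Dividing
(\ref{eq-f}) by $G(t)$ and letting $t\downarrow0$, we get
\begin{equation}\label{eq-zero}
\E[f(RV);\,V_1=0]=r\,\E[f(V)]
\end{equation}
for continuous $f$, hence for measurable $f$. It follows that
$\p\{V_k=0\}=r^k$.

\begin{prop}\label{pr-unique}
Under (\ref{eq-hyp}), we have $r<1$, and the law of the input is determined by
$(G,F)$.
\end{prop}

\begin{proof}
If $r=1$, then $\sum_{n\ge0}\tau_n\le B_0-A_0<\infty$. By stationarity all the
$\tau_n$ vanish, and $B_0=\infty$ since $G\ne\delta_0$. So $r<1$. The law of
$V$ is determined by (\ref{eq-rec}). Outside the event $\{V_k=0\}$, we have
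$\tau_j=V_{j+1}-V_j$ for all $j\ge k$. This event has probability $r^k$, and
we conclude by stationarity, letting $k\to\infty$.
\end{proof}

\begin{prop}\label{pr-tilt}
Assume (\ref{eq-hyp}). If $r=0$, then $\sup\supp G\le\inf\supp F$. If $r>0$,
then $F(dt)=re^{\kappa t}G(dt)$ for some $\kappa>0$.
\end{prop}

\begin{proof}
Let $r=0$ and let $m$ be the essential infimum of $V_1$. Since $V^1_1>0$, we
have $V_2=\xi+V^1_1$, with independent terms. So the essential infimum of
$V_2$ is $\inf\supp F+m$. On the other hand $V_2\ge\sigma+m$, and $\sigma$ is
independent of $V_2$. So this infimum is at least $\sup\supp G+m$.

Let $r>0$. Split according to whether $V_1=0$ or not, and use
(\ref{eq-zero}). For a Borel set $J$, we get
\begin{equation}\label{eq-split}
F(J)\,\E[f(V)]=r\int_J\E[f(\theta_sV)]\,G(ds)
+\E[f(\theta_\xi RV);\,V_1>0,\ \xi\in J]\:.
\end{equation}
For $u\ge0$, set $c_n(u)=r^{-n}\p\{V_n\le u\}$. By (\ref{eq-zero}),
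\begin{equation}\label{eq-c}
c_n(u)=1+\sum_{k=1}^nr^{-k}\,\p\{V_1>0,\ V_k\le u\}\:.
\end{equation}
So $c_n$ increases to a non-decreasing function $c$, with $c(0)=1$. With
$f(v)=r^{-n}\1_{\{v_n\le u\}}$, equation (\ref{eq-split}) becomes
\begin{equation}\label{eq-cn}
F(J)\,c_n(u)=r\int_Jc_n(u+s)\,G(ds)
+r^{-n}\,\p\{V_1>0,\ \xi\in J,\ V_{n+1}\le u+\xi\}\:.
\end{equation}
Choose $\varepsilon>0$ such that $J=[\varepsilon,\infty)$ has $G(J)>0$. Then
$c(u)\ge rG(J)\,c(u+\varepsilon)$, so $c$ is finite everywhere. Hence the
series (\ref{eq-c}) converges and $c$ is right-continuous. For $J$ bounded,
the last term of (\ref{eq-cn}) therefore tends to $0$, and
\[
F(J)\,c(u)=r\int_Jc(u+s)\,G(ds)\:.
\]
The case $u=0$ gives $F(ds)=rc(s)G(ds)$. Then, for $G$-almost every $s$, we
have $c(u+s)=c(u)c(s)$ for all rational $u\ge0$, hence for all $u\ge0$. For
such an $s>0$ we get $c(ks)=c(s)^k$, $k\in\N$. Since $c$ is monotone,
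$s^{-1}\log c(s)=\lim_{t\to\infty}t^{-1}\log c(t)$. Call this limit $\kappa$.
Then $c(s)=e^{\kappa s}$ for $G$-almost every $s$, and $\kappa>0$ because
$r<1$.
\end{proof}

We can now answer the initial question.

\begin{thm}\label{th-poisson}
Consider a queue as in Section \ref{se-model}, in equilibrium, with
$G\ne\delta_0$. The beginnings of services form a Poisson process of intensity
$\lambda$ if and only if $G=\Exp(\mu)$ for some $\mu>\lambda$ and the input is
distributed as the increments of (\ref{eq-intro}). In that case, the number
$N$ of customers left waiting when a service begins is independent of the
previous gaps, and $\p\{N\ge k\}=(\lambda/\mu)^k$.
\end{thm}

\begin{proof}
The condition is sufficient by Theorem \ref{th-record}, with $\alpha=1$ and
$\kappa=\mu-\lambda$. Conversely, let $F=\Exp(\lambda)$. Since
$\sigma\le\xi$, we have $0\in\supp G$, and (\ref{eq-hyp}) holds. The first
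case of Proposition \ref{pr-tilt} is excluded, so
$G(dt)=r^{-1}\lambda e^{-(\lambda+\kappa)t}dt$. Hence $G=\Exp(\mu)$ with
$\mu=\lambda+\kappa$, and $r=\lambda/\mu$. The input is identified by
Proposition \ref{pr-unique}. Finally, $\{N\ge k\}=\{V_k=0\}$ and Lemma
\ref{le-indep} applies.
\end{proof}

Together with Proposition \ref{pr-batch}, this gives:

\begin{cor}
Let $G\ne\delta_0$. If the inter-arrival times are i.i.d., or if they are
a.s.\ positive, then the beginnings of services in equilibrium do not form a
Poisson process.
\end{cor}

\section{The Law of the Services}\label{se-services}

It remains to decide which laws $G$ can be paired with one of their tilts.
Until Theorem \ref{th-main}, we assume (\ref{eq-hyp}) and $r>0$, so that
$F(dt)=re^{\kappa t}G(dt)$. We first translate the positivity of the law of
$V$ into monotonicity properties of the averaging operator
\[
K\psi(t)=\frac1{G(t)}\int_{[0,t]}\psi(t-s)\,G(ds)\quad(t>0),\qquad
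K\psi(0)=\psi(0)\:.
\]
We then iterate $K$ to get a differential equation for $G$.

For $f$ bounded, measurable and non-negative, set
$\psi_f(t)=e^{-\kappa t}\,\E[f(\theta_tV)]$, $t\ge0$. These functions form a
convex cone $\cC$, which contains $\psi_1(t)=e^{-\kappa t}$. For $\psi\in\cC$,
define measures on $(0,\infty)$ by
\[
\omega(dt)=G(dt)/G(t-),\qquad m_\psi(dt)=(\psi(0)-K\psi(t))\,\omega(dt)\:.
\]

\begin{lem}\label{le-cone}
Let $\psi\in\cC$. Then:
\begin{enumerate}
\item[(a)] $\psi(t+s)\le\psi(t)$ for $t\ge0$ and $s\in\supp G$;
\item[(b)] $K\psi\in\cC$;
\item[(c)] $m_\psi$ is a finite positive measure, and $t\mapsto m_\psi(t+J)$
belongs to $\cC$ for every Borel set $J\subset(0,\infty)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By (\ref{eq-split}), $\E[f(\theta_sV)]\le e^{\kappa s}\E[f(V)]$ for
$G$-almost every $s$. For $f$ continuous, this extends to every
$s\in\supp G$. For such an $s$ it is an inequality between two finite
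measures, so it holds for all measurable $f\ge0$. Apply it to
$f\circ\theta_t$.

(b) Equation (\ref{eq-f}) reads
\begin{equation}\label{eq-K}
\E[f(\theta_tRV);\,V_1\le t]=re^{\kappa t}K\psi_f(t)\:,
\end{equation}
and (\ref{eq-zero}) is the case $t=0$. So $rK\psi_f$ is the element of $\cC$
associated with $v\mapsto\1_{\{v_1=0\}}f(Rv)$.

(c) Let $M(dt)=\E[f(\theta_{V_1}RV);\,V_1\in dt]$. Split
$\E[f(\theta_\xi RV);\,\xi\in dt]$ according to whether $\sigma\ge V_1$ or
$\sigma<V_1$. By (\ref{eq-K}), we get on $(0,\infty)$
\[
\psi_f(0)\,F(dt)=re^{\kappa t}K\psi_f(t)\,G(dt)+G(t-)\,M(dt)\:,
\]
that is, $r\,m_{\psi_f}(dt)=e^{-\kappa t}M(dt)$. So
$t\mapsto r\,m_{\psi_f}(t+J)$ is the element of $\cC$ associated with
$v\mapsto\1_J(v_1)e^{-\kappa v_1}f(\theta_{v_1}Rv)$.
\end{proof}

\begin{lem}\label{le-reg}
After a change of the time unit, and with $b=\sup\supp G\le\infty$, one of the
following holds.
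\begin{itemize}
\item {\em Lattice case.} $\supp G=\N\cap[0,b]$. We set $h(d)=\omega(\{d\})$
for $d\ge1$.
\item {\em Continuous case.} $G$ has a density, positive on $(0,b)$. The
measure $\omega$ has a non-increasing right-continuous density $h$, and
$\liminf_{t\downarrow0}t\,h(t)>0$.
\end{itemize}
For $\psi\in\cC$, the function $h\cdot(\psi(0)-K\psi)$ is non-increasing on
$\{1,2,\dots\}$ in the first case. It is non-increasing and right-continuous
on $(0,\infty)$ in the second.
\end{lem}

\begin{proof}
By (a) and (c), we have
\begin{equation}\label{eq-shift}
m_\psi(t+s+J)\le m_\psi(t+J),\qquad t\ge0,\ s\in\supp G\:.
\end{equation}
For $t>0$ we have $0<1-K\psi_1(t)\le\kappa t$, so $m_{\psi_1}$ is equivalent
to $G$ on $(0,\infty)$. By (\ref{eq-shift}), if $s<s'$ belong to $\supp G$,
then so does $s'-s$. As $\supp G$ is closed, it is either
$\delta\N\cap[0,b]$ for some $\delta>0$, or $\R_+\cap[0,b]$. In the first
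case take $\delta$ as the time unit, and use (\ref{eq-shift}) with $J=\{1\}$.

In the second case, all the elements of $\cC$ are non-increasing. By (c), the
monotone function $t\mapsto m_\psi((0,t])$ is midpoint concave, hence concave.
So $m_\psi$ has a non-increasing right-continuous density. Take $\psi=\psi_1$.
Then $G$ is absolutely continuous on $(0,\infty)$, where $1-K\psi_1$ is
therefore continuous. The function $1-K\psi_1$ is also non-decreasing and at
most $\kappa t$. Dividing by it, we get the density $h$ with the stated
properties. Since $(\log G)'=h$ is not integrable at $0$, we have $G(0)=0$. So
$G$ has the density $hG$, and $K\psi$ is continuous on $(0,\infty)$ for every
$\psi\in\cC$. Hence $h\cdot(\psi(0)-K\psi)$ is the right-continuous density of
$m_\psi$.
\end{proof}

We treat the two cases together. In the lattice case, let $\T_+=\N$,
$\bar t=t+1$, $\chi'(t)=\chi(t+1)-\chi(t)$ and $\kappa_0=1-e^{-\kappa}$. In
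the continuous case, let $\T_+=\R_+$, $\bar t=t$ and $\kappa_0=\kappa$, and
let $\chi'$ be the derivative. From now on, functions are restricted to
$\T_+$. Integrals without a specified measure, and the words ``almost
everywhere'', refer to the counting or Lebesgue measure.

Let $\cX$ be the set of bounded measurable $\chi:\T_+\to\R_+$ such that
$h\cdot K^k\chi$ is non-increasing on $\T_+\setminus\{0\}$ for all $k\ge1$.
It is a convex cone, stable under $K$ and under pointwise limits of uniformly
bounded sequences. For $\psi\in\cC$ and $u=h\cdot(\psi(0)-K\psi)$, we have
\begin{equation}\label{eq-inX}
\psi(0)-\psi\in\cX,\qquad u(a)-u(a+\cdot)\in\cX\quad
\text{for }a\in\T_+\setminus\{0\}\:.
\end{equation}
The first point follows from Lemmas \ref{le-cone}(b) and \ref{le-reg}. The
second follows from the first and Lemma \ref{le-cone}(c). Indeed, $u(a+t)$ is
$m_\psi(t+\{a\})$ in the lattice case, and it is the bounded limit of
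$n\,m_\psi(t+[a,a+1/n])$ in the continuous case.

Let $\chi_0(t)=(1-e^{-\kappa t})/\kappa_0$. It solves
$\chi_0'+\kappa_0\chi_0=1$ with $\chi_0(0)=0$.

\begin{lem}\label{le-iter}
There is $\alpha\in(0,\infty)$ with the following properties. Set
$Q=(1+\alpha)K$ and, for $m\ge1$,
\[
\chi_m=Q^m\chi_0,\qquad u_m=h\chi_m\ \ (\text{with }u_m(0)=\alpha),\qquad
\eta_m(t)=\alpha-u_m(\bar t)\:.
\]
Then $u_m$ is non-increasing, $\eta_m(0)=0$ and $\eta_m\in\cX$. In the
continuous case $\chi_m$ is Lipschitz. Finally, almost everywhere,
\begin{equation}\label{eq-y}
\chi_m'+\kappa_0\chi_m=1+y_m,\qquad\text{where}\quad
y_m=\sum_{i=0}^{m-1}Q^i\eta_{m-i}\in\cX\:.
\end{equation}
\end{lem}

\begin{proof}
Whatever $\alpha>0$, the function $\chi_m$ is non-decreasing, and on
$\T_+\setminus\{0\}$ the function $u_m$ has the form $h\cdot(\psi(0)-K\psi)$
with $\psi\in\cC$.

In the lattice case, take $\alpha=h(1)$, so that $1+\alpha=G(1)/G(0)$. Then
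$\chi_m(1)=1$ and $u_m(1)=\alpha$. We get $\eta_m\in\cX$ from (\ref{eq-inX})
with $a=1$.

In the continuous case, let $j(t)=G(t)^{-1}\int_0^tG(s)\,ds$ be the image of
the identity function by $K$. Since $h$ is non-increasing,
$h(t)\int_0^tG\le\int_0^thG=G(t)$, that is, $hj\le1$. If $\chi(t)/t$ tends to
a finite limit as $t\downarrow0$, then $K\chi(t)/j(t)$ tends to the same
limit. So $hj$ has the same limit at $0$ as the non-increasing function
$hK\chi_0$. Call it $\gamma\in(0,1]$. From $j'=1-hj$ and $j(0+)=0$ we get
$j(t)/t\to1-\gamma$. By induction, as $t\downarrow0$,
\[
K^m\chi_0(t)/t\to(1-\gamma)^m,\qquad h(t)K^m\chi_0(t)\to\gamma(1-\gamma)^{m-1}\:.
\]
The function $hK^2\chi_0$ is non-increasing and positive on $(0,b)$, so
$\gamma<1$. Take $\alpha=\gamma/(1-\gamma)$. Then $u_m(0+)=\alpha$, and we get
$\eta_m\in\cX$ by letting $a\downarrow0$ in (\ref{eq-inX}).

Now let $\chi(0)=0$, with $\chi$ locally absolutely continuous on $\R_+$ in
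the continuous case. As $G\cdot K\chi$ is a convolution, we have
$(G\cdot K\chi)'=G\cdot K(\chi')$. Expanding the left side gives, in both
cases and almost everywhere,
\begin{equation}\label{eq-comm}
(Q\chi)'(t)=Q(\chi')(t)-h(\bar t)\,Q\chi(\bar t)\:.
\end{equation}
So $\chi_m'=Q(\chi_{m-1}')-\alpha+\eta_m$. In the continuous case, $\chi_m$ is
locally absolutely continuous on $(0,\infty)$ and tends to $0$ at $0$, and
this formula shows by induction that it is Lipschitz. Since $Q1=1+\alpha$, we
obtain
\[
\chi_m'+\kappa_0\chi_m-1=Q(\chi_{m-1}'+\kappa_0\chi_{m-1}-1)+\eta_m\:,
\]
and (\ref{eq-y}) follows.
\end{proof}

\begin{prop}\label{pr-class}
In the continuous case, $G=G_{\alpha,\mu}$ for some $\mu>0$. In the lattice
case, $G=H_{\alpha,q}$ for some $q\in[0,1)$.
\end{prop}

\begin{proof}
By (\ref{eq-y}), $(\chi_1-\chi_0)'+\kappa_0(\chi_1-\chi_0)\ge0$. Hence
$\chi_1\ge\chi_0$ (in the lattice case, note that $\kappa_0<1$). As $Q$ is a
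positive operator, the sequence $\chi_m$ increases to a limit $\varphi$. So
$u_m$ increases to a non-increasing function $u\le\alpha$, and $\eta_m$
decreases to a function $\eta\in\cX$. Let $I$ be the set where $h>0$, that is,
$\N\cap[1,b]$ or $(0,b)$. We have $\varphi(0)=0$ and, on $I$,
\[
0<\varphi=u/h\le\alpha/h,\qquad Q\varphi=\varphi\:.
\]
The function $\varphi$ is non-decreasing. If $t$ and $\bar t$ belong to $I$,
integrating (\ref{eq-y}) gives a bound which does not depend on $m$:
\begin{equation}\label{eq-bound}
\int_{[0,t]}y_m\le\varphi(\bar t)+\kappa_0\int_{[0,t]}\varphi<\infty\:.
\end{equation}

\smallskip
{\em Step 1: $u=\alpha$ on $I$.} Let $t,\bar t\in I$ and set
$\beta=h(t)Q\eta(t)/\alpha$. Since $hQ\eta$ is non-increasing, we have
$Q\eta\ge\beta\varphi$ on $[0,t]$. The values of $Q\chi$ on $[0,t]$ only
depend on those of $\chi$ on $[0,t]$. So $Q^i\eta\ge\beta\varphi$ on $[0,t]$
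for all $i\ge1$, and $y_m\ge(m-1)\beta\varphi$ there. By (\ref{eq-bound}),
$\beta=0$. Hence $Q\eta(t)=0$, and $\eta$ vanishes almost everywhere on
$[0,t]$. The claim follows, since $u$ is monotone, and since $u(1)=\alpha$ in
the lattice case.

\smallskip
{\em Step 2: bounded supports.} Assume that $b<\infty$. On
$\T_+\setminus\{0\}$ we have $u=\alpha\1_I$. Passing to the limit in
(\ref{eq-inX}), the function $\chi=u(a)-u(a+\cdot)$ belongs to $\cX$.

In the continuous case, take $a=b/2$, so that
$\chi=\alpha\1_{[b/2,\infty)}$. Then $hK\chi$ vanishes on $(0,b/2]$ and is
positive on $(b/2,b)$. In the lattice case with $b\ge2$, take $a=1$, so that
$\chi=\alpha\1_{[b,\infty)}$. Then $hK\chi$ vanishes at $1$ and is positive at
$b$. Each time, this contradicts $\chi\in\cX$. There remains the lattice case
with $b=1$, and then $G=H_{\alpha,0}$.

\smallskip
{\em Step 3: unbounded supports.} Assume that $b=\infty$. Then $\eta=0$, and
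$\varphi=\alpha/h$ on $I=\T_+\setminus\{0\}$. Since $y_m\in\cX$, the function
$z_m=hQy_m/\alpha$ is non-negative and non-increasing on $I$, and
\[
y_{m+1}=Qy_m+\eta_{m+1}=z_m\varphi+\eta_{m+1}\:.
\]
By (\ref{eq-bound}), $z_m(t)\int_{[0,t]}\varphi$ is bounded in $m$ for each
$t\in I$. By Helly's theorem, a subsequence of $(z_m)$ converges pointwise on
$I$ to a finite non-increasing function $z$. Integrate (\ref{eq-y}) over a
compact interval of $I$ and pass to the limit along this subsequence. We get,
almost everywhere on $I$,
\begin{equation}\label{eq-phi}
\varphi'-1=(z-\kappa_0)\,\varphi\:.
\end{equation}
Set $z\varphi=0$ at $0$. In the lattice case (\ref{eq-phi}) then holds at $0$
too, since $\varphi(1)=1$. In the continuous case, the same passage to the
limit shows that $\varphi$ is locally absolutely continuous on $(0,\infty)$.
It is monotone, and $\varphi(0+)=0$ by Lemma \ref{le-reg}. So it is locally
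absolutely continuous on $\R_+$.

We may thus apply (\ref{eq-comm}) to $\varphi$. It gives
$\varphi'=Q(\varphi')-\alpha$, that is, $Q(\varphi'-1)=\varphi'-1$. With
(\ref{eq-phi}) and $Q\varphi=\varphi$, we get $Q(z\varphi)=z\,Q\varphi$. In
other words, for almost every $t\in I$,
\[
\int_{[0,t)}\big(z(t-s)-z(t)\big)\,\varphi(t-s)\,G(ds)=0\:.
\]
The integrand is non-negative, and $G$ has a positive density with respect to
the counting or Lebesgue measure. So $z$ is constant. With $\mu=z-\kappa_0$,
\[
\varphi'=1+\mu\varphi,\qquad\varphi(0)=0\:.
\]
If $\mu\le0$, then $h(t)\ge\alpha/t$. This is impossible because
$\omega([1,\infty))\le1/G(1-)<\infty$. So $\mu>0$.

In the continuous case, we obtain $(\log G)'=h=\alpha\mu/(e^{\mu t}-1)$, hence
$G=G_{\alpha,\mu}$. In the lattice case, set $q=1/(1+\mu)$. Then
$\varphi(d)=1+q^{-1}+\dots+q^{-(d-1)}$, and the relation
$G(d)/G(d-1)=1+\alpha/\varphi(d)$ is (\ref{eq-H}).
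\end{proof}

Putting the pieces together, we get the classification.

\begin{thm}\label{th-main}
A pair $(G,F)$ of laws on $\R_+$ is admissible if and only if one of the
following holds:
\begin{enumerate}
\item[(i)] $\sup\supp G\le\inf\supp F$;
\item[(ii)] $G$ is the image of some $G_{\alpha,\mu}$ or $H_{\alpha,q}$ by a
map $t\mapsto a+\delta t$ with $a\ge0$ and $\delta>0$, and $F$ is a tilt of
$G$.
\end{enumerate}
If moreover $\inf\supp G=0$, the input is unique in law. It is i.i.d.\ of law
$F$ in case (i), and it is a record stream dilated by $\delta$ in case (ii).
\end{thm}

\begin{proof}
The pairs (i) and (ii) are admissible by Lemma \ref{le-easy} and Theorem
\ref{th-record}. For the converse, Lemma \ref{le-easy} allows us to assume
that $\inf\supp G=0$. If $G=\delta_0$, then (i) holds and $B_n=A_n$. Otherwise
(\ref{eq-hyp}) holds. Propositions \ref{pr-tilt} and \ref{pr-class} give (i)
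or (ii), and Proposition \ref{pr-unique} gives the uniqueness.
\end{proof}

With the input of case (i) nobody waits, and the inputs of case (ii) have
batches by Proposition \ref{pr-batch}. Hence:

\begin{cor}
Consider a queue in equilibrium with $\inf\supp G=0$, in which customers
arrive one at a time and wait with positive probability. Then the beginnings
of services do not form a renewal process. This applies in particular to the
stable M/M/1 queue.
\end{cor}

\paragraph{\bf Conclusion.}
When $\inf\supp G>0$, Theorem \ref{th-main} still lists the admissible pairs,
but our argument only determines the smoothed stream $(A'_n)$ of Lemma
\ref{le-easy}, and not the input itself. With several servers, the next
beginning depends on the residual services of the other customers. The
factorization behind (\ref{eq-rec}) is then lost, and we do not know which
inputs, if any, make the beginnings Poisson.

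\end{document}
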